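\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iii}{\mathcal{I}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\ZZZ}{\mathcal{Z}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Geometric Error Estimates for Low-Rank Approximation of General Kernel Matrices: A Row-by-Row Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel matrix on point sets $X$ and $Y$ can be compressed by keeping only the rows and columns that belong to a few sample points. Cai, Chow and Xi bounded the entrywise error of two such approximations, a two-sided and a one-sided one, by the distance from the data to the samples. We give a short proof of both bounds under the original hypotheses. Each row of either approximation is a linear combination of rows of the matrix, so it is enough to know the size of the coefficients and the values of the combination at the samples. This gives the two-sided bound with the original constants. It gives the one-sided bound without any pseudoinverse, and in a stronger form that does not grow with the size of the matrix.
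\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X,Y\subset\mathbb{R}^d$ be finite sets with $m$ and $n$ points, and let $\kappa$ be a function on $X\times Y$. The associated \emph{kernel matrix} is
\[
K_{XY}=[\kappa(x,y)]_{x\in X,\,y\in Y}.
\]
Cai, Chow and Xi \cite{CCX} study two low-rank approximations of this matrix that are built from sample points. The \emph{two-sided} approximation is
\begin{equation}
\label{eq:2sided}
K_{XY}\approx K_{XS_2}K_{S_1S_2}^+K_{S_1Y},\qquad S_1\subseteq X,\quad S_2\subseteq Y,
\end{equation}
where ${}^+$ is the Moore--Penrose inverse. The \emph{one-sided} approximation starts from an exact interpolative decomposition of the columns in a subset $S\subseteq Y$ and applies it to all columns:
\begin{equation}
\label{eq:1sided}
K_{XY}\approx UK_{\iii Y},\qquad\text{where}\quad K_{XS}=UK_{\iii S},\quad \iii\subseteq X.
\end{equation}
Their main result \cite[Theorems 2.3 and 3.3]{CCX} bounds both errors in terms of the covering radii
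\[
\delta_{Z,S}:=\max_{z\in Z}\operatorname{dist}(z,S)
\]
of the sample sets. The samples are arbitrary, and $K_{S_1S_2}$ may be rectangular or rank deficient.

The proof in \cite{CCX} is the only one we know of in this generality. It extends the analysis of symmetric kernels by Cai, Nagy and Xi \cite{CNX}. A perturbation lemma for bilinear forms gives an entrywise bound, then a max--min bound, and then the two-sided estimate. The max--min bound is next specialized to the orthogonal projection $K_{XS}K_{XS}^+K_{XY}$. Finally, \eqref{eq:1sided} is compared with this projection through two error matrices. The passage through the projection costs a factor $\sqrt m$.

Other arguments are available under extra assumptions. For positive definite Lipschitz kernels and $S_1=S_2$, Jeong, Townsend and Wang \cite{JTW} bound the error by a multiple of the fill distance, using the positivity of the residual. When $K_{S_1S_2}$ is square and invertible, Bebendorf's analysis of cross approximation \cite{Beb} bounds the error by one plus a Lebesgue constant, times the error of another interpolation scheme on the same nodes; see \cite[Section 3.1, estimate (6)]{BMS}. For the Laplace kernel, Xing and Chow \cite{XC} study an interpolative decomposition one row at a time, viewing the error as a linear combination of kernel functions.

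The main idea here is to combine the row-by-row viewpoint of \cite{Beb,BMS,XC} with the nearest-sample comparison of \cite{CNX,CCX}. In both \eqref{eq:2sided} and \eqref{eq:1sided}, a row of the approximation is a function of one variable,
\[
y\longmapsto\sum_{t\in T}w_t\,\kappa(t,y),\qquad T=S_1\ \text{ or }\ T=\iii.
\]
Its Lipschitz constant is at most $\norm{w}_1$ times that of $\kappa$. Two questions therefore decide the error: (1) how large are the weights $w$? (2) how accurate is the row at the samples? For \eqref{eq:2sided}, each is answered in one line. For \eqref{eq:1sided}, both are answered by the hypotheses. The bilinear lemma, the max--min bounds, the projection estimate and the two error matrices are not needed, and neither theorem depends on the other.

Section~\ref{sec:two} treats the two-sided approximation and Section~\ref{sec:one} the one-sided approximation. Section~\ref{sec:examples} contains examples on the sharpness of the bounds, which are not used in the proofs, and Section~\ref{sec:conclusion} concludes. We write $\norm{\cdot}$ for the 2-norm, $\norm{\cdot}_1$ for the sum of the moduli of the entries of a vector, $\norm{\cdot}_{\max}$ for the largest modulus of an entry, and $|x-y|$ for Euclidean distance. Subscripts select submatrices, so $K_{xS}$ is a row and $K_{Ty}$ is a column.

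\section{Two-sided low-rank approximation}
\label{sec:two}

This section proves the estimate for \eqref{eq:2sided}, after a lemma that serves both approximations.

\subsection{Preparation}

The kernel is not assumed to be defined outside $X\times Y$. Its variation is measured by the following constants from \cite{CCX}.

\begin{definition}[Discrete Lipschitz constants]
\label{def:L}
For subsets $\ZZZ,\SSS\subseteq X\times Y$, $T\subseteq X$ and $S\subseteq Y$, let $L(\ZZZ,\SSS)$, $L(Y,S)_T$ and $L(X,T)_S$ be the smallest nonnegative numbers such that
\begin{align*}
|\kappa(x,y)-\kappa(u,v)|&\le L(\ZZZ,\SSS)\sqrt{|x-u|^2+|y-v|^2}
 &&\text{for } (x,y)\in\ZZZ,\ (u,v)\in\SSS,\\
|\kappa(t,y)-\kappa(t,v)|&\le L(Y,S)_T\,|y-v|
 &&\text{for } t\in T,\ y\in Y,\ v\in S,\\
|\kappa(x,s)-\kappa(u,s)|&\le L(X,T)_S\,|x-u|
 &&\text{for } s\in S,\ x\in X,\ u\in T.
\end{align*}
\end{definition}

These numbers exist because the sets are finite. If $\kappa$ is Lipschitz continuous with constant $L$ on a set containing $X\times Y$, then all three inequalities hold with $L$. In that case every discrete Lipschitz constant in the bounds below may be replaced by $L$.

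\begin{lemma}
\label{lm:row}
Let $w$ be a row vector indexed by $T\subseteq X$, let $y\in Y$, and let $v$ be a point of $S\subseteq Y$ nearest to $y$. Then
\[
|wK_{Ty}-wK_{Tv}|\le\norm{w}_1\,L(Y,S)_T\,\delta_{Y,S}.
\]
\end{lemma}

\begin{proof}
Every entry of $K_{Ty}-K_{Tv}$ has modulus at most $L(Y,S)_T|y-v|$, and $|y-v|\le\delta_{Y,S}$.
\end{proof}

The only other facts we use come from the definition of the Moore--Penrose inverse \cite{Pen}. For every matrix $A$, we have $AA^+A=A$, and the matrices $AA^+$ and $A^+A$ are orthogonal projectors, so their norms are at most one.

\subsection{Geometric estimate}

The following theorem is \cite[Theorem 2.3]{CCX}.

\begin{theorem}
\label{thm:two}
Let $S_1\subseteq X$ and $S_2\subseteq Y$ be non-empty, with $r_1$ and $r_2$ points, and put $\XXX=X\times Y$, $\SSS=S_1\times S_2$. Then
\[
\norm{K_{XY}-K_{XS_2}K_{S_1S_2}^+K_{S_1Y}}_{\max}
\le C_1\delta_{X,S_1}+C_2\delta_{Y,S_2}+C_3\delta_{X,S_1}\delta_{Y,S_2},
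\]
where
\begin{align*}
C_1&=L(\XXX,\SSS)+\sqrt{r_2}\,L(X,S_1)_{S_2},\\
C_2&=L(\XXX,\SSS)+\sqrt{r_1}\,L(Y,S_2)_{S_1},\\
C_3&=\norm{K_{S_1S_2}^+}\sqrt{r_1r_2}\,L(X,S_1)_{S_2}\,L(Y,S_2)_{S_1}.
\end{align*}
For a kernel with Lipschitz constant $L$, one may take $C_1=(1+\sqrt{r_2})L$, $C_2=(1+\sqrt{r_1})L$ and $C_3=\norm{K_{S_1S_2}^+}\sqrt{r_1r_2}\,L^2$.
\end{theorem}

\begin{proof}
Fix $x\in X$ and $y\in Y$, with nearest samples $u\in S_1$ and $v\in S_2$. Put $A=K_{S_1S_2}$ and let $e_u$ be the coordinate row vector of $u$, so that $K_{uS_2}=e_uA$. By Definition~\ref{def:L},
\[
K_{xS_2}=e_uA+h,\qquad \norm{h}\le\epsilon:=\sqrt{r_2}\,L(X,S_1)_{S_2}\,\delta_{X,S_1}.
\]
Row $x$ of the approximation is $wK_{S_1Y}$ with $w=K_{xS_2}A^+$. These weights satisfy
\begin{align}
w&=e_uAA^++hA^+, &&\text{so}\quad \norm{w}\le 1+\norm{A^+}\epsilon,\label{eq:size}\\
wA&=K_{uS_2}+hA^+A, &&\text{so}\quad |wK_{S_1v}-\kappa(u,v)|\le\epsilon.\label{eq:fit}
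\end{align}
Lemma~\ref{lm:row} and $\norm{w}_1\le\sqrt{r_1}\norm{w}$ now give
\begin{align}
|\kappa(x,y)-wK_{S_1y}|
&\le|\kappa(x,y)-\kappa(u,v)|+|\kappa(u,v)-wK_{S_1v}|+|wK_{S_1v}-wK_{S_1y}|\notag\\
&\le L(\XXX,\SSS)\sqrt{\delta_{X,S_1}^2+\delta_{Y,S_2}^2}+\epsilon
+\sqrt{r_1}\,(1+\norm{A^+}\epsilon)\,L(Y,S_2)_{S_1}\delta_{Y,S_2}.\label{eq:three}
\end{align}
Bounding the first square root by $\delta_{X,S_1}+\delta_{Y,S_2}$ and inserting $\epsilon$ yields the claim.
\end{proof}

\textit{Remark.}
The proof in \cite{CCX} uses the same properties of $A^+$, and multiplying out \eqref{eq:three} gives the same terms as there. The saving in this case is in the route: only the row $K_{xS_2}$ is perturbed through the pseudoinverse, and the variable $y$ is left to Lemma~\ref{lm:row}. Example 1 in Section~\ref{sec:examples} shows that none of the terms can be dropped.

\section{One-sided low-rank approximation}
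\label{sec:one}

This section proves the estimate for \eqref{eq:1sided}. As in \cite{CCX}, we are given a decomposition
\begin{equation}
\label{eq:ID}
K_{XS}=UK_{\iii S},\qquad U=P\begin{bmatrix}I\\ G\end{bmatrix},\qquad \norm{G}_{\max}\le2,
\end{equation}
with $P$ a permutation matrix. In \cite{CCX} it is computed by strong rank-revealing QR \cite{GE}, but its origin plays no role in the proof. The bound on $G$ takes the place of \eqref{eq:size}, and exactness on $S$ takes the place of \eqref{eq:fit}.

\begin{theorem}
\label{thm:one}
Let $S\subseteq Y$ be non-empty, and let \eqref{eq:ID} hold for a set $\iii\subseteq X$ of $r$ points. Then
\begin{equation}
\label{eq:one}
\norm{K_{XY}-UK_{\iii Y}}_{\max}\le(1+2r)\,L(Y,S)_X\,\delta_{Y,S}.
\end{equation}
For a kernel with Lipschitz constant $L$, the error is at most $(1+2r)L\,\delta_{Y,S}$.
\end{theorem}

\begin{proof}
Fix $x\in X$ and $y\in Y$. Let $w$ be row $x$ of $U$, and let $v\in S$ be nearest to $y$. By \eqref{eq:ID}, $\norm{w}_1\le2r$ and $wK_{\iii v}=\kappa(x,v)$. Hence Lemma~\ref{lm:row} gives
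\begin{align*}
|\kappa(x,y)-wK_{\iii y}|
&\le|\kappa(x,y)-\kappa(x,v)|+|wK_{\iii v}-wK_{\iii y}|\\
&\le\bigl(L(Y,S)_X+2r\,L(Y,S)_{\iii}\bigr)\delta_{Y,S},
\end{align*}
and $L(Y,S)_{\iii}\le L(Y,S)_X$ because $\iii\subseteq X$.
\end{proof}

Under the same hypotheses, the bound of \cite[Theorem 3.3]{CCX} is
\[
\Bigl(L(X\times Y,X\times S)+(1+2r)\sqrt m\,L(Y,S)_X+2r\,L(\iii\times Y,\iii\times S)\Bigr)\delta_{Y,S}.
\]
Its middle term alone is $\sqrt m$ times the right-hand side of \eqref{eq:one}, and its other terms are nonnegative. Thus Theorem~\ref{thm:one} implies that theorem, together with its Lipschitz version.

\textit{Remark.}
This is a Lebesgue-constant argument of the classical kind. If $K_{\iii S}$ is square and invertible, \eqref{eq:one} can also be obtained by choosing nearest-neighbor interpolation in \cite[estimate (6)]{BMS}, with the two variables exchanged. The proof above needs no inverse and no condition on the rank.

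\section{Examples}
\label{sec:examples}

We compare the bounds with exact errors in three cases. All point sets lie on the real line.

\medskip
\textbf{Example 1. Equality in the two-sided proof.}
For $s,t,\eta>0$, take $X=\{0,s\}$, $Y=\{0,t\}$, $S_1=S_2=\{0\}$ and
\[
K_{XY}=\begin{bmatrix}\eta&\eta+t\\ \eta+s&\eta-\sqrt{s^2+t^2}\end{bmatrix}.
\]
The three discrete Lipschitz constants in Theorem~\ref{thm:two} equal $1$, the covering radii are $s$ and $t$, and $\norm{A^+}=1/\eta$. The approximation at $(s,t)$ is $(\eta+s)(\eta+t)/\eta$, so the error there has modulus
\[
\sqrt{s^2+t^2}+s+(1+s/\eta)\,t.
\]
This is exactly the right-hand side of \eqref{eq:three}.

\medskip
\textbf{Example 2. The cost of orthogonal projection.}
Let $X=S_1$ consist of $m\ge2$ points at mutual distance at least $1+\sqrt m$, and let $Y=\{0,1\}$, $S_2=\{0\}$. With $\mathbf 1$ the column of ones, put
\[
K_{XY}=\begin{bmatrix}p& p+\mathbf 1\end{bmatrix},\qquad p=(1-\sqrt m,1,\dots,1)^T.
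\]
Then $\delta_{X,S_1}=0$ and $\delta_{Y,S_2}=L(\XXX,\SSS)=L(Y,S_2)_{S_1}=1$, so Theorem~\ref{thm:two} gives the bound $1+\sqrt m$. The approximation is the orthogonal projection $pp^+K_{XY}$. Since $p^Tp=2p^T\mathbf 1=2(m-\sqrt m)$, the error in the second column is $\mathbf 1-p/2$, whose first entry is $(1+\sqrt m)/2$.

Hence the order $\sqrt{r_1}$ of $C_2$ is correct, and by transposition so is the order $\sqrt{r_2}$ of $C_1$. The example also shows that the intermediate projection used for the one-sided estimate in \cite{CCX} can have an error of order $\sqrt m$. That factor could not have been removed by estimating the projection more carefully.

\medskip
\textbf{Example 3. Equality in the one-sided bound.}
Let $\iii=S=\{3,6,\dots,3r\}$, $X=\iii\cup\{0\}$ and $Y=S\cup\{4\}$. Put $K_{\iii S}=I$ and $K_{0S}=G=(2,\dots,2)$, so that \eqref{eq:ID} holds. Define the remaining column by
\[
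\kappa(0,4)=3,\qquad \kappa(t,4)=\kappa(t,3)-1\quad (t\in\iii).
\]
In each row, the entries in columns $3$ and $4$ differ by $1$. Any other two entries of a row differ by at most $2$ and belong to points at distance at least $2$. Thus $L(Y,S)_X=\delta_{Y,S}=1$. The error at $(0,4)$ is $3-2(1-r)=1+2r$, so the constant in \eqref{eq:one} is the best possible under \eqref{eq:ID}.

\section{Conclusion}
\label{sec:conclusion}

Both geometric estimates of Cai, Chow and Xi follow from the Lipschitz bound for a linear combination of kernel rows. The two approximations differ in how the weights of that combination are controlled. In the two-sided case their size comes from \eqref{eq:size}, the only step at which $\norm{K_{S_1S_2}^+}$ enters. In the one-sided case the weights are bounded and exact on the samples by construction, which gives the sharp constant $1+2r$ for matrices of any size.

\begin{thebibliography}{9}

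\bibitem{Beb}
M.~Bebendorf.
\newblock Approximation of boundary element matrices.
\newblock {\em Numer. Math.}, 86(4):565--589, 2000.

\bibitem{BMS}
M.~Bebendorf, Y.~Maday, and B.~Stamm.
\newblock Comparison of some reduced representation approximations.
\newblock arXiv:1305.5066, 2013.

\bibitem{CCX}
D.~Cai, E.~Chow, and Y.~Xi.
\newblock Data-driven linear complexity low-rank approximation of general kernel matrices: A geometric approach.
\newblock arXiv:2212.12674, 2022.

\bibitem{CNX}
D.~Cai, J.~Nagy, and Y.~Xi.
\newblock Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 43(2):1003--1028, 2022.

\bibitem{GE}
M.~Gu and S.~C. Eisenstat.
\newblock Efficient algorithms for computing a strong rank-revealing {QR} factorization.
\newblock {\em SIAM J. Sci. Comput.}, 17(4):848--869, 1996.

\bibitem{JTW}
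S.~Jeong, A.~Townsend, and C.~Wang.
\newblock Convergence of pivoted {C}holesky for {L}ipschitz kernels.
\newblock arXiv:2509.13582, 2025.

\bibitem{Pen}
R.~Penrose.
\newblock A generalized inverse for matrices.
\newblock {\em Proc. Cambridge Philos. Soc.}, 51:406--413, 1955.

\bibitem{XC}
X.~Xing and E.~Chow.
\newblock Error analysis of an accelerated interpolative decomposition for 3{D} {L}aplace problems.
\newblock arXiv:1811.00131, 2018.

\end{thebibliography}
\end{document}
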